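# A Sharp Replication Growth Rate for Avoiding False Convergence in Gradient-Based Adaptive Stochastic Search with Elite Selection and Isotropic Gaussian Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Bhatnagar (2018) analyze the simulation optimization algorithms GASSO and GASSO-2T on a compact parameter set, allowing the number $M_k$ of replications per candidate to diverge arbitrarily slowly. We determine the growth rate needed when the sampling variance is allowed to vanish. We consider isotropic Gaussian sampling, independent replications, an elite fraction below one half and, for GASSO-2T, power-law stepsizes. Let $t_k$ be the cumulative stepsize. If $M_k=o(t_k^{2/9})$ and the population size is $O(M_k)$, then on a fixed strongly concave problem with Bernoulli noise, both algorithms converge with positive probability to a point mass at a nonstationary point. If $M_k/t_k^{2/9}\to\infty$, such a limit in the interior of the search region has probability zero, provided the mean is smooth, the standard deviation is positive and locally Lipschitz, and the third moments are locally bounded. For the unregularized update with the exact Fisher matrix, the critical exponent is $2$ in place of $2/9$.

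**Keywords:** simulation optimization • model-based optimization • false convergence • two-timescale stochastic approximation

## 1. Introduction

The output of a simulation often combines a random count, such as the number of orders filled on time, with a smooth deterministic cost. Model-based methods optimize such systems by drawing candidates from a sampling distribution, averaging several replications at each, and moving the distribution toward the best candidates, called the elite. The user must decide how fast the number of replications should grow.

Zhou and Bhatnagar (2018) extended the gradient-based adaptive stochastic search of Zhou and Hu (2014) to this setting, obtaining GASSO and its two-timescale variant GASSO-2T. Their convergence theorem asks only that the replication number $M_k$ tend to infinity. It assumes a Lipschitz shape function and a compact parameter set, which keeps the sampling variance away from zero. However, the link to the original problem (their Corollary 1 and Remark 2) concerns limits with zero variance, and they recommend the elite indicator as a shape function in practice. We ask whether $M_k\to\infty$ is still enough in that setting.

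Several sufficient sampling rates are known for other algorithms. Hu et al. (2008) give allocation conditions for stochastic model reference adaptive search, and Pasupathy et al. (2018) study sampling rates in simulation-based recursions. For evolution strategies, Astete-Morales et al. (2014) analyze increasing numbers of resamplings, and Cauwet (2014) treats a fixed number when the noise vanishes at the optimum. Morinaga and Akimoto (2024) show that averaging can damage a comparison when the noise has no mean. Without noise, Akimoto et al. (2012) and Kimura and Akimoto (2026) give conditions for infinite-population Gaussian search to converge to the optimum, and Huang and Zhang (2026) prove nonconvergence results for probabilistic direct search. We know of no earlier necessary growth rate for independent replications in GASSO-type algorithms.

We obtain such a rate and a matching sufficient one for isotropic Gaussian sampling with an elite fraction below one half. The critical order is $t_k^{2/9}$, where $t_k$ is the cumulative stepsize, and it becomes $t_k^2$ when the exact Fisher matrix is used without regularization. The lower bound uses bounded noise and a strongly concave objective. It assumes a population size of order at most $M_k$, which is automatic for GASSO-2T. The upper bound allows any population size and requires only local smoothness, positive variance and third moments. Stepsizes for GASSO-2T are taken to be power laws. These results do not contradict the compact-set theorem of Zhou and Bhatnagar. They show what its extension to degenerate limits under elite selection would require.

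Section 2 presents the example and analyzes one round of selection. Section 3 states the algorithms and puts them in a common form. Section 4 proves the two bounds. Section 5 discusses the choice of $M_k$, and Section 6 concludes.

## 2. Main Idea and Selection Estimates

The problem is to maximize $H(x)=E[h(x,\xi_x)]$ over $x\in\mathbb R^d$. Let $\sigma(x)$ be the standard deviation of $h(x,\xi_x)$.

**Assumption 1.** *The gradient $\nabla H$ is locally Lipschitz, $\sigma$ is positive and locally Lipschitz, and $E|h(x,\xi_x)-H(x)|^3$ is locally bounded.*

Our lower bound uses a single example. With $\xi$ uniform on $[0,1]$, let

$$h(x,\xi)=\mathbf 1\{\xi\le p(x)\}-|x|^2,\qquad p(x)=\tfrac12+\tfrac14\sin x_1. \tag{1}$$

This example satisfies Assumption 1, and $H(x)=p(x)-|x|^2$ is strongly concave. The origin is not stationary, since $\partial_1H(0)=1/4$.

One round of selection draws $N$ candidates $x^i=\mu+sZ^i$, where the $Z^i$ are independent standard normal vectors. Each candidate receives $M$ replications, and all replications are independent given the candidates. We set $S^i=1$ for the $n$ candidates with the largest sample means and $S^i=0$ for the others, breaking exact ties uniformly at random. Throughout,

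$$0<\rho_-\le n/N\le\rho_+<\tfrac12 \tag{2}$$

for fixed constants $\rho_\pm$.

### 2.1. Main Idea

This subsection is heuristic. In example (1), a sample mean equals $K/M-|x|^2$, where $K$ is binomial. Near the origin, candidates are therefore ranked first by their counts $K$ and then by their costs $|x|^2$. A fraction of order $M^{-1/2}$ of the candidates share the count at the elite threshold. Among these, selection favors the origin with a strength that does not diminish as $s\to0$. The true gradient changes the selection probabilities only by order $s\sqrt M$.

The cost thus prevails whenever $sM$ is small. The search then follows the sample-path derivative of $h$, which misses the dependence of $p$ on $x$. This is the familiar bias of infinitesimal perturbation analysis for discontinuous outputs (Glasserman 1991), appearing in a method that computes no derivatives of $h$.

The same effect contracts the sampling distribution, so contraction competes with the growth of $M$. Let $\lambda=s^{-2}$ and $M=t^\nu$. Without regularization, $d\log\lambda/dt\asymp M^{-1/2}$, and $sM$ tends to zero if $\nu<2$. With the regularization used in GASSO, $d\lambda^2/dt\asymp M^{-1/2}$. Then $s\asymp t^{-(2-\nu)/8}$, and $sM$ tends to zero if $\nu<2/9$.

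### 2.2. Formal Development

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $\mu,s,M,N,n$ or the iteration index. Define

$$A=\frac1n\sum_{i=1}^NS^iZ^i,\qquad B=\frac1n\sum_{i=1}^NS^i(d-|Z^i|^2),\qquad a=E[A],\qquad b=E[B].$$

Thus $a$ measures the displacement of the elite and $b$ measures its concentration. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. With $z_u=\Phi^{-1}(1-u)$, put $\psi_1(u)=\varphi(z_u)$ and $\psi_2(u)=z_u\varphi(z_u)$. Both functions extend continuously to $[0,1]$.

We begin with a standard order-statistic representation of selection.

**Lemma 1.** *Let $(Z,Y)$ be the standardized position and the sample mean of one candidate, and let $U\sim\mathrm{Beta}(n,N-n)$ be independent of it. There are functions $\pi_u(Z)$, $0<u<1$, with the following properties.*

*(i) $E[\pi_u(Z)]=u$, and $P(Y>\gamma\mid Z)\le\pi_u(Z)\le P(Y\ge\gamma\mid Z)$, where $\gamma$ is a $(1-u)$-quantile of $Y$.*

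*(ii) $a=\frac NnE[Z\pi_U(Z)]$ and $b=\frac NnE[(d-|Z|^2)\pi_U(Z)]$.*

*Moreover, $U$ has a unimodal density bounded by $C\sqrt N$, and there are $u_0,c_0>0$, depending only on $\rho_\pm$, such that*

$$P(u_0\le U\le1-u_0)\ge\tfrac34,\qquad E[\psi_1(U)]\ge c_0,\qquad E[\psi_2(U)]\ge c_0. \tag{3}$$

**Proof.** Give a candidate with sample mean $y$ the score $P(Y>y)+\omega P(Y=y)$, where $\omega$ is an independent uniform variable. The scores are independent and uniform on $[0,1]$, and the elite may be taken to be the $n$ candidates with the smallest scores. Let $\pi_u(Z)$ be the probability, given $Z$, that the score is at most $u$. This gives (i). A candidate is elite exactly when its score is below the $n$th smallest of the other $N-1$ scores. That order statistic has the law of $U$, which gives (ii).

The density $f_U(u)\propto u^{n-1}(1-u)^{N-n-1}$ is unimodal, and Stirling's formula bounds it by $C\sqrt N$. For a fixed pair $(n,N)$, clearly $E[\psi_1(U)]>0$. Also $E[\psi_2(U)]>0$, because $\psi_2(u)=-\psi_2(1-u)>0$ and $f_U(u)>f_U(1-u)$ for $0<u<1/2$. Any sequence of pairs satisfying (2) has a subsequence that is constant, or along which $U$ converges in probability to a point of $[\rho_-,\rho_+]$. Hence the bounds (3) hold uniformly. □

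The first proposition limits how far any noise satisfying Assumption 1 can distort selection. It uses the known fact that an elite fraction below one half expands a Gaussian distribution on a linear objective (Akimoto et al. 2012, Ollivier et al. 2017).

**Proposition 1.** *Let Assumption 1 hold and let $\nabla H(x_0)\ne0$. Put $v=\nabla H(x_0)/|\nabla H(x_0)|$ and $r=\min(1,s\sqrt M)$. If $|\mu-x_0|$, $s$ and $1/M$ are sufficiently small, then*

$$v\cdot a\ge cr-C(s+M^{-1/2}),\qquad b\le C(s+M^{-1/2}). \tag{4}$$

*If $h(x,\xi_x)$ is normal for every $x$, the terms $M^{-1/2}$ can be omitted.*

**Proof.** Write $e=s+M^{-1/2}$, or $e=s$ in the normal case. Put

$$g=\frac{\nabla H(\mu)}{|\nabla H(\mu)|},\qquad \tau=\frac{s\sqrt M\,|\nabla H(\mu)|}{\sigma(\mu)},\qquad \varrho=\frac{\tau}{\sqrt{1+\tau^2}}\ge cr.$$

Let $W$ be an independent standard normal variable and let $\Gamma=\varrho\,g\cdot Z+\sqrt{1-\varrho^2}\,W$, which is standard normal.

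Fix $u$, and first suppose $s|Z|\le1$, so that $x=\mu+sZ$ lies in a fixed compact set. The Berry–Esseen theorem (Esseen 1945) bounds the uniform error of the normal approximation to the distribution function of a standardized sample mean by $CE|h-H|^3/(\sigma^3\sqrt M)$. By Lemma 1(i),

$$\pi_u(Z)=\Phi\big(\sqrt M(H(x)-\gamma)/\sigma(x)\big)+O(M^{-1/2}),$$

with no error in the normal case. Replacing $\sigma(x)$ by $\sigma(\mu)$ costs $O(s|Z|)$, because $y\varphi(y)$ is bounded. Also

$$\sqrt M\,(H(x)-H(\mu))/\sigma(\mu)=\tau\,g\cdot Z+O(\tau s|Z|^2).$$

With $z=\sqrt M(\gamma-H(\mu))/(\sigma(\mu)\sqrt{1+\tau^2})$, we obtain

$$|\pi_u(Z)-P(\Gamma>z\mid Z)|\le Ce+Cs|Z|+P\big(|\Gamma-z|\le Cs|Z|^2\,\big|\,Z\big).$$

This inequality holds trivially when $s|Z|>1$.

Splitting according to $j\le|Z|^2<j+1$ gives

$$E\big[(1+|Z|^2)\mathbf 1\{|\Gamma-z|\le Cs|Z|^2\}\big]\le\sum_{j\ge0}(j+2)e^{-j/4}E\big[e^{(|Z|^2+W^2)/4}\mathbf 1\{|\Gamma-z|\le Cs(j+1)\}\big].$$

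The exponential weight turns the law of $(Z,W)$ into a constant multiple of $\mathcal N(0,2I)$, under which $\Gamma$ has a bounded density. The sum is therefore $O(s)$, and uniformly in $u$,

$$E\big[(1+|Z|^2)\,|\pi_u(Z)-P(\Gamma>z\mid Z)|\big]\le Ce.$$

In particular, $u'=P(\Gamma>z)$ satisfies $|u-u'|\le Ce$. Since $E[Z\mid\Gamma]=\varrho\Gamma g$ and $E[|Z|^2-d\mid\Gamma]=\varrho^2(\Gamma^2-1)$,

$$E[Z\pi_u(Z)]=\varrho\,\psi_1(u')g+O(e),\qquad E[(d-|Z|^2)\pi_u(Z)]=-\varrho^2\psi_2(u')+O(e).$$

For small $e$, uniform continuity gives $\psi_l(u')\ge\psi_l(u)-c_0/2$ for $l=1,2$. For $\mu$ near $x_0$ we have $v\cdot g\ge1/2$. Integrating over $U$ and using (3) proves (4). □

The second proposition shows that the term $M^{-1/2}$ is attained in example (1), and that it pulls toward the origin. Write $w=\mu/s$ for the standardized mean.

**Proposition 2.** *Consider example (1), and suppose $N\le C_0M$. There are $\bar w\in(0,1/2]$ and $\eta,c_*>0$, depending only on $d,\rho_\pm,C_0$, such that $|w|\le2\bar w$ and $sM\le\eta$ imply*

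$$b\ge c_*M^{-1/2},\qquad b-2w\cdot a\ge c_*M^{-1/2}. \tag{5}$$

*If in addition $|w|\ge\bar w/2$, then*

$$w\cdot a\le w\cdot a+\frac{|w|^2b}{2d}\le-c_*M^{-1/2}. \tag{6}$$

**Proof.** Let $|w|\le1$, so that $x=s(w+Z)$ satisfies $|x|\le s(1+|Z|)$. For an integer $j$, let $q_j$ and $\bar q_j$ be the probabilities that a $\mathrm{Bin}(M,1/2)$ variable equals $j$ and exceeds $j$. Then $q_j\le M^{-1/2}$. By Pinsker's inequality, $\mathrm{Bin}(M,p(x))$ is within $\sqrt M|x|$ of $\mathrm{Bin}(M,1/2)$ in total variation.

The sample mean $Y=K/M-|x|^2$ has no atoms, so $\pi_u(Z)=P(Y>\gamma\mid Z)$. Write $\gamma=j/M-(s\ell)^2$, with $j$ an integer and $0\le s\ell<M^{-1/2}$. Both $j$ and $\ell$ depend on $u$. If $|x|^2<1/M$, then $Y>\gamma$ exactly when $K>j$, or when $K=j$ and $|w+Z|<\ell$. Hence

$$\big|\pi_u(Z)-\bar q_j-q_j\mathbf 1\{|w+Z|<\ell\}\big|\le\sqrt M\,|x|. \tag{7}$$

If $|x|^2\ge1/M$, then (7) is trivial.

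Let $\Delta(\ell)=E[(1-Z_1^2)\mathbf 1\{|Z|<\ell\}]$. This function is continuous. It is positive for $\ell>0$, because the divergence theorem identifies it with $\ell/d$ times the integral of the normal density over the sphere of radius $\ell$. Expanding the density of $w+Z$ in $w$ gives, uniformly in $\ell$,

$$E[Z\mathbf 1\{|w+Z|<\ell\}]=-\Delta(\ell)w+O(|w|^2),$$

$$E[(d-|Z|^2)\mathbf 1\{|w+Z|<\ell\}]=d\Delta(\ell)+O(|w|).$$

Put $\bar\Delta=\frac NnE[q_{j(U)}\Delta(\ell(U))]$. Since $s\sqrt M\le\eta M^{-1/2}$, Lemma 1(ii) and (7) yield

$$a=-\bar\Delta w+O\big((|w|^2+\eta)M^{-1/2}\big),\qquad b=d\bar\Delta+O\big((|w|+\eta)M^{-1/2}\big). \tag{8}$$

It remains to bound $\bar\Delta$ from below. The intervals $\mathcal I_i=[\bar q_i,\bar q_i+q_i]$, $0\le i\le M$, tile $[0,1]$. Call $u$ *regular* if $u\in[u_0,1-u_0]$ and $u=\bar q_i+\phi q_i$ for some $i$ and some $\phi\in[\phi_0,1-\phi_0]$. The total variation of $f_U$ is at most $2\sup f_U$. So the probability that $U$ lies in an end piece of relative length $\phi_0$ of some $\mathcal I_i$ is at most

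$$2\phi_0\sum_iq_i\sup_{\mathcal I_i}f_U\le2\phi_0\big(1+2M^{-1/2}\sup f_U\big)\le C\phi_0.$$

The last step uses $N\le C_0M$. Fix $\phi_0\in(0,1/2)$ so that this bound is at most $1/4$. By (3), $U$ is regular with probability at least $1/2$.

Let $u\in\mathcal I_i$ be regular. Chebyshev's inequality gives $|i-M/2|\le\frac12\sqrt{M/u_0}$, so $q_i\ge cM^{-1/2}$ by Stirling's formula. Taking expectations in (7) gives, for small $\eta$,

$$\big|u-\bar q_j-q_jP(|w+Z|<\ell)\big|\le C\eta M^{-1/2}\le\phi_0q_i/2.$$

This forces $j=i$ and $P(|w+Z|<\ell)\in[\phi_0/2,1-\phi_0/2]$. Thus $\ell$ lies in a fixed compact subset of $(0,\infty)$. It follows that $\bar\Delta\ge c_1M^{-1/2}$, with the same $c_1>0$ for all $|w|\le1$ and all sufficiently small $\eta$.

Finally, (8) gives

$$b-2w\cdot a=(d+2|w|^2)\bar\Delta+O\big((|w|+\eta)M^{-1/2}\big),$$

$$w\cdot a+\frac{|w|^2b}{2d}=-\tfrac12|w|^2\bar\Delta+O\big((|w|^3+\eta)M^{-1/2}\big).$$

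Choosing first $\bar w$ and then $\eta$ small proves (5) and (6). □

## 3. Algorithms: GASSO, GASSO-2T, and the Unregularized Update

The family $\mathcal N(\mu,s^2I)$ has sufficient statistic $T(x)=(x,|x|^2)$ and natural parameter $\theta=(\lambda\mu,-\lambda/2)$, where $\lambda=s^{-2}$. Fix $\bar\mu,\bar s>0$, and let $\Pi$ be the Euclidean projection onto the closed convex set

$$\tilde\Theta=\{\theta:\ |\mu|\le\bar\mu,\ 0<s\le\bar s\}.$$

This set imposes no positive lower bound on the variance. Start at $\theta_0\in\tilde\Theta$. Iteration $k$ performs one round of selection with parameters $\mu_k,s_k,N_k,n_k,M_k$ and sets

$$\theta_{k+1}=\Pi(\theta^\circ_{k+1}),\qquad \theta^\circ_{k+1}=\theta_k+\alpha_k(\hat V_k+\epsilon I)^{-1}(G_k-m_k), \tag{9}$$

where $m_k=(\mu_k,|\mu_k|^2+ds_k^2)$ is the mean of $T$. The first two algorithms below are those of Zhou and Bhatnagar (2018), with the elite indicator as shape function.

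**Algorithm 1 (GASSO).** Take $\epsilon>0$ and $G_k=n_k^{-1}\sum_iS_k^iT(x_k^i)$. Let $\hat V_k$ be the sample covariance of the vectors $T(x_k^i)$.

**Algorithm 2 (GASSO-2T).** Take $\epsilon>0$, $N_k=N$ and $n_k=n$. Put $\omega_k^i=\beta_k(1-\beta_k)^{N-i}$ and $\bar\beta_k=\sum_i\omega_k^i=1-(1-\beta_k)^N$. Starting from zero at $k=-1$, update

$$\begin{aligned}L_k&=(1-\bar\beta_k)L_{k-1}+\textstyle\sum_i\omega_k^iS_k^i,\\ G_k&=(1-\bar\beta_k)G_{k-1}+\textstyle\sum_i\omega_k^iS_k^iT(x_k^i)/L_k,\\ P_k&=(1-\bar\beta_k)P_{k-1}+\textstyle\sum_i\omega_k^iT(x_k^i),\\ Q_k&=(1-\bar\beta_k)Q_{k-1}+\textstyle\sum_i\omega_k^iT(x_k^i)T(x_k^i)^{\mathsf T},\end{aligned}$$

and set $\hat V_k=Q_k-P_kP_k^{\mathsf T}$. These are the published recursions with their inner loops summed.

**Algorithm 3 (unregularized update).** Take $\epsilon=0$, take $G_k$ as in Algorithm 1, and let $\hat V_k$ be the exact covariance of $T$ under $\theta_k$.

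**Assumption 2.** *The sequences $\alpha_k>0$, $N_k$, $n_k$, $M_k$ are deterministic, (2) holds, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$. For Algorithm 2, $\alpha_k=c_\alpha(k+k_*)^{-\alpha}$ and $\beta_k=c_\beta(k+k_*)^{-\beta}<1$, with $c_\alpha,c_\beta,k_*>0$ and $1/2<\beta<\alpha\le1$.*

Put $t_k=\sum_{j<k}\alpha_j$, and let $\mathcal F_k$ be the history before the sampling in iteration $k$. The quantities of Section 2 now carry the index $k$, with $a_k=E[A_k\mid\mathcal F_k]$ and $b_k=E[B_k\mid\mathcal F_k]$. The variable

$$\Xi_k=1+N_k^{-1}\textstyle\sum_i|Z_k^i|^4$$

is independent of $\mathcal F_k$, each of its moments is bounded in $k$, and $|A_k|+|B_k|\le C\Xi_k$. Define

$$D_k=n_k^{-1}\textstyle\sum_iS_k^iT(x_k^i)-m_k=\big(s_kA_k,\ 2s_k\mu_k\cdot A_k-s_k^2B_k\big). \tag{10}$$

Direct calculation gives

$$\theta_k\cdot D_k=B_k/2,\qquad |D_k|\le Cs_k\Xi_k,\qquad N_k^{-1}\textstyle\sum_i|T(x_k^i)-m_k|^2\le Cs_k^2\Xi_k. \tag{11}$$

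For Algorithm 3, note that the quadratic function $A_k\cdot Z-B_k|Z|^2/(2d)$ of $x=\mu_k+s_kZ$ has covariance $D_k$ with $T(x)$. Its coefficients on $T$ are therefore $\hat V_k^{-1}D_k$, and

$$\theta_{k+1}^\circ=\big(\lambda'\mu_k+\alpha_k\sqrt{\lambda_k}\,A_k,\ -\lambda'/2\big),\qquad \lambda'=\lambda_k(1+\alpha_kB_k/d). \tag{12}$$

### 3.1. A Common Form for GASSO and GASSO-2T

To control the memory of Algorithm 2, put $X_{-1}=1$ and $X_k=(1-\bar\beta_k/2)X_{k-1}+\bar\beta_k\Xi_k$. Summation by parts gives, for $k\ge k_0$,

$$X_k\le\max(X_{k_0-1},2E[\Xi_0])+2\sup_{l\ge k_0}\Big|\sum_{j=k_0}^l\bar\beta_j(\Xi_j-E[\Xi_0])\Big|. \tag{13}$$

The sum is a martingale with variance $O(\sum_{j\ge k_0}\beta_j^2)$, so $\sup_kX_k<\infty$ almost surely. For the other two algorithms, put $X_k=1$.

The next lemma removes the memory through an auxiliary sequence, a device familiar from momentum methods (e.g., Ghadimi et al. 2015).

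**Lemma 2.** *For Algorithms 1 and 2 under Assumption 2, there are $\mathcal F_k$-measurable vectors $\vartheta_k$ and a deterministic summable sequence $\delta_k\ge0$ with the following property. If $X_j\le\bar X$ for all $j\le k$, then*

$$|\vartheta_j-\theta_j|\le C\quad(j\le k+1),\qquad |\theta_{k+1}^\circ-\theta_k|\le C\alpha_k\Xi_k.$$

*If also $\theta_{k+1}=\theta_{k+1}^\circ$, then*

$$\vartheta_{k+1}=\vartheta_k+\frac{\alpha_k}{\epsilon}D_k+\zeta_k,\qquad |\zeta_k|\le C(\alpha_ks_k^3+\delta_k)\Xi_k^2. \tag{14}$$

*The constants are deterministic and may depend on $\bar X$.*

**Proof.** For positive semidefinite $V$,

$$\|(V+\epsilon I)^{-1}\|\le\epsilon^{-1},\qquad \|(V+\epsilon I)^{-1}-\epsilon^{-1}I\|\le\epsilon^{-2}\|V\|. \tag{15}$$

For Algorithm 1, the lemma follows from (11) and (15) with $\vartheta_k=\theta_k$ and $\delta_k=0$.

Consider Algorithm 2. Let $\mathsf P_{-1}$ be the unit mass at zero. Obtain the probability measure $\mathsf P_j$ by multiplying $\mathsf P_{j-1}$ by $1-\bar\beta_j$ and adding mass $\omega_j^i$ at each $T(x_j^i)$. Then $\hat V_j$ is the covariance matrix of $\mathsf P_j$, so it is positive semidefinite.

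Since $\omega_j^i=\bar\beta_j/N+O(\beta_j^2)$,

$$|L_j-n/N|\le(1-\bar\beta_j)|L_{j-1}-n/N|+C\beta_j^2.$$

As $\beta_{j-1}/\beta_j=1+o(\beta_j)$, induction gives $L_j=n/N+O(\beta_j)$. Also $L_j\ge\omega_j^1>0$, so $L_j$ is bounded away from zero. Hence

$$G_j=(1-\bar\beta_j)G_{j-1}+\bar\beta_j(m_j+D_j)+O(\beta_j^2\Xi_j). \tag{16}$$

It follows that $|G_j|\le CX_j\le C$ for $j\le k$, and so $|\theta_{j+1}-\theta_j|\le|\theta^\circ_{j+1}-\theta_j|\le C\alpha_j$. Because $\lambda_j\ge\bar s^{-2}$, $|\mu_j|\le\bar\mu$ and $\alpha_{j-1}\le C\alpha_j$, we obtain

$$s_{j-1}/s_j\le1+C\alpha_j,\qquad |m_j-m_{j-1}|\le C\alpha_js_j,\qquad s_j\ge c(j+1)^{-1/2}\ge c\beta_j.$$

Put $u_j=\int|y-m_j|^2\,\mathsf P_j(dy)\ge\|\hat V_j\|$. By (11) and (16),

$$|G_j-m_j|\le(1-\bar\beta_j)|G_{j-1}-m_{j-1}|+|m_j-m_{j-1}|+C\bar\beta_js_j\Xi_j,$$

$$u_j\le(1-\bar\beta_j)(1+\alpha_j)u_{j-1}+(1+\alpha_j^{-1})|m_j-m_{j-1}|^2+C\bar\beta_js_j^2\Xi_j.$$

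Thus both $y_j=|G_j-m_j|/s_j$ and $y_j=u_j/s_j^2$ satisfy $y_0\le C$ and

$$y_j\le(1-\bar\beta_j)(1+C\alpha_j)y_{j-1}+C\bar\beta_j\Xi_j.$$

The coefficient of $y_{j-1}$ is at most $1-\bar\beta_j/2$ for all but finitely many $j$. Therefore $y_j\le CX_j\le C$, and (15) gives

$$\theta_{k+1}^\circ-\theta_k=\frac{\alpha_k}{\epsilon}(G_k-m_k)+O(\alpha_ks_k^3).$$

With $\chi_k=\alpha_k(1-\bar\beta_k)/(\epsilon\bar\beta_k)$, equation (16) can be rewritten as

$$\frac{\alpha_k}{\epsilon}(G_k-m_k)=\frac{\alpha_k}{\epsilon}D_k-\chi_k(G_k-G_{k-1})+O(\alpha_k\beta_k\Xi_k).$$

So (14) holds with $\vartheta_k=\theta_k+\chi_kG_{k-1}$ and $\delta_k=\alpha_k\beta_k+|\chi_{k+1}-\chi_k|$. The sequence $\chi_k$ is the product of the decreasing sequence $\alpha_k/\beta_k$ and a function of $\beta_k$ that is smooth on $[0,1]$. It is therefore bounded and of bounded variation, and $\sum_k\delta_k<\infty$. □

For Algorithm 3 we set $\vartheta_k=\theta_k$ and $\delta_k=0$.

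## 4. Main Convergence Results

We say that a run *converges falsely* if $s_k\to0$ and $\mu_k\to x_0$ for some $x_0$ with $|x_0|<\bar\mu$ and $\nabla H(x_0)\ne0$. Define

$$\nu=2/9\ \text{ for Algorithms 1 and 2},\qquad \nu=2\ \text{ for Algorithm 3}.$$

**Theorem 1 (lower bound).** *Let Assumption 2 hold, and let $N_k\le C_0M_k$ for all $k$. There is $\kappa>0$, depending only on $d,\rho_\pm,C_0,\epsilon$, with the following property. If*

$$\limsup_{k\to\infty}M_k/t_k^{\nu}<\kappa,$$

*then on example (1), from every $\theta_0\in\tilde\Theta$, the algorithm converges falsely to the origin with positive probability.*

**Theorem 2 (matching upper bound).** *Under Assumptions 1 and 2, false convergence has probability zero in each of the following cases:*

*(a) $M_k/t_k^\nu\to\infty$;*

*(b) Algorithm 1 or 2 is used, $h(x,\xi_x)$ is normal for every $x$, and $M_k\to\infty$.*

Theorem 1 rests on a lock-in estimate, in the sense of Borkar (2008, Chapter 4).

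**Lemma 3.** *For a suitable $\kappa$, the hypotheses of Theorem 1 imply the following for each fixed $\bar X$. On the event*

$$|w_{k_0}|<\bar w/2,\qquad \lambda_{k_0}>5t_{k_0}^{2\nu},\qquad \max_{j<k_0}X_j<\bar X, \tag{17}$$

*the conditional probability, given $\mathcal F_{k_0}$, that*

$$|w_k|\le2\bar w\quad\text{and}\quad\lambda_k\ge t_k^{2\nu} \tag{18}$$

*for all $k\ge k_0$ is at least $1-o(1)$, uniformly as $k_0\to\infty$.*

**Proof.** Take $\kappa\le\eta$, and take $k_0$ so large that $M_k\le\kappa t_k^\nu$ for $k\ge k_0$. Let $\tau$ be the first $k\ge k_0$ at which (18) fails. For $k_0\le k<\tau$ we have $s_kM_k\le\eta$, so Proposition 2 applies. Moreover,

$$s_k\le\sqrt{\eta\,t_{k_0}^{-\nu}}\;M_k^{-1/2}. \tag{19}$$

Write $\vartheta_k=(y_k,-\Lambda_k/2)$ and define

$$\Psi_k^1=|y_k|^2/\Lambda_k-\bar w^2,\qquad \Psi_k^2=\log(4t_k^{2\nu}/\Lambda_k).$$

Fix a small $\iota\in(0,1)$, and consider the event

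$$\sup_kX_k\le\max(\bar X,2E[\Xi_0])+1,\qquad \sum_{k\ge k_0}(\alpha_k^2+\delta_k)\Xi_k^4\le\iota. \tag{20}$$

By (13) and the inequalities of Doob and Markov, its conditional probability on (17) is $1-o(1)$. We work on this event. The constants below do not depend on $\iota$ or $k_0$.

The projection is inactive at steps $k_0\le k<\tau$ when $k_0$ is large. For Algorithms 1 and 2, the step is bounded while the distance from $\theta_k$ to the boundary of $\tilde\Theta$ is at least $c\lambda_k$. For Algorithm 3 and small $\iota$, (12) gives $\lambda'\ge\lambda_k/2$ and a new mean of size $O(s_k)$.

We claim that at these steps, for $l=1,2$,

$$\Psi_{k+1}^l\le\Psi_k^l+\alpha_kJ_k^l+C(\alpha_k^2+\delta_k)\Xi_k^4. \tag{21}$$

For Algorithm 3, this follows from (12) and $\log(t_{k+1}/t_k)\le\alpha_k/t_k$, with

$$J_k^1=2w_k\cdot A_k+|w_k|^2B_k/d,\qquad J_k^2=2\nu/t_k-B_k/d.$$

For Algorithms 1 and 2, Lemma 2 gives $y_k=w_k/s_k+O(1)$ and $\Lambda_k=s_k^{-2}+O(1)$. At this point, the gradient of $|y|^2/\Lambda$ with respect to $(y,\Lambda)$ is $(2s_kw_k,0)+O(s_k^2)$, and the derivative of $\log\Lambda$ is $s_k^2+O(s_k^4)$. The second derivatives of both functions are bounded along the step. By (10) and (14),

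$$y_{k+1}-y_k=\frac{\alpha_ks_k}{\epsilon}A_k+O(|\zeta_k|),\qquad \Lambda_{k+1}-\Lambda_k=\frac{2\alpha_ks_k^2}{\epsilon}(B_k-2w_k\cdot A_k)+O(|\zeta_k|).$$

Taylor's formula now gives (21), for a fixed constant $C_1$, with

$$J_k^1=\frac{2s_k^2}{\epsilon}\big(w_k\cdot A_k+C_1s_k\Xi_k^2\big),\qquad J_k^2=\frac{2\nu}{t_k}-\frac{2s_k^4}{\epsilon}\big(B_k-2w_k\cdot A_k-C_1s_k\Xi_k^2\big).$$

In all cases $|J_k^l|\le C\Xi_k^2$ for $k_0\le k<\tau$.

Next we show that, for large $k_0$ and $k_0\le k<\tau$,

$$E[J_k^l\mid\mathcal F_k]\le0\quad\text{whenever }\Psi_k^l>0. \tag{22}$$

If $\Psi_k^1>0$, then $|w_k|\ge\bar w/2$, and (22) follows from (6) and (19). If $\Psi_k^2>0$, then $\lambda_k\le5t_k^{2\nu}$. By (5) and (19), $E[J_k^2\mid\mathcal F_k]$ is then at most

$$\frac4{t_k}-\frac{c_*}{d\sqrt\kappa\,t_k}\quad\text{(Algorithm 3)},\qquad \frac4{9t_k}-\frac{c_*}{25\epsilon\sqrt\kappa}\,t_k^{-8/9}t_k^{-1/9}\quad\text{(Algorithms 1 and 2)}.$$

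We fix $\kappa\le\eta$ small enough to make the relevant expression negative. This proves (22).

By Doob's inequality, with conditional probability $1-o(1)$, all partial sums of the two martingales

$$\sum_{k\ge k_0}\mathbf 1\{k<\tau\}\,\alpha_k\big(J_k^l-E[J_k^l\mid\mathcal F_k]\big)$$

are at most $\iota$ in absolute value. Suppose this holds, together with (17) and (20), and suppose $\tau<\infty$. For large $k_0$, both $\Psi_{k_0}^l$ are negative. If $\Psi_\tau^l>0$, sum (21) from the last index $j<\tau$ with $\Psi_j^l\le0$. Using (22) at all later indices, we get

$$\Psi_\tau^l\le\alpha_j|J_j^l|+2\iota+C\iota\le C\sqrt\iota.$$

Choose $\iota$ so that $C\sqrt\iota\le\min(\bar w^2,\log2)$. Then $|y_\tau|^2/\Lambda_\tau\le2\bar w^2$ and $\Lambda_\tau\ge2t_\tau^{2\nu}$. Since $|\vartheta_\tau-\theta_\tau|\le C$, condition (18) holds at $\tau$ for large $k_0$. This contradiction shows that $\tau=\infty$. □

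**Proof of Theorem 1.** If (18) holds for all large $k$, then $s_k\to0$ and $\mu_k=s_kw_k\to0$. By Lemma 3, it suffices to find $\bar X$ such that (17) has positive probability for all large $k_0$. We first construct a reference run in which all candidates of an iteration coincide.

For Algorithms 1 and 2, place every candidate at the origin. Since $T(0)=0$, both algorithms have $G_k=0$ and $\hat V_k=0$ for all $k$. The unprojected step multiplies $\lambda_k\mu_k$ by $1-\alpha_ks_k^2/\epsilon$ and increases $\lambda_k$ by $2\alpha_k(|\mu_k|^2+ds_k^2)/\epsilon$. Once $\alpha_k\bar s^2\le\epsilon$, this step remains in $\tilde\Theta$, the norm $|\lambda_k\mu_k|$ is nonincreasing, and

$$\lambda_{k+1}^2\ge\lambda_k^2+4d\alpha_k/\epsilon.$$

Thus $w_k\to0$ and $\lambda_k/t_k^{4/9}\to\infty$. The vectors $Z_k^i=-w_k$ are bounded, so $X_k$ is bounded.

For Algorithm 3, take $Z_0^i=-zw_0$ for every $i$, where $z>0$ solves

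$$1+\alpha_0(1-z^2|w_0|^2/d)=\alpha_0z.$$

By (12), the first block of $\theta_1^\circ$ is zero. The projection preserves this by rotational symmetry, so $\mu_1=0$. Take all later $Z_k^i$ to be zero. Then $w_k=0$ and $\lambda_{k+1}=(1+\alpha_k)\lambda_k$ for $k\ge1$, so $\lambda_k/t_k^4\to\infty$.

In each case the reference run satisfies (17) for some $\bar X$ and all large $k_0$. Fix such a $k_0$. For each of the finitely many choices of elite sets before $k_0$, the quantities in (17) depend continuously on $(Z_j^i)_{j<k_0}$. At the reference values they do not depend on the elite sets. Hence (17) holds on an open neighborhood of the reference values, whatever the simulation outputs are. This neighborhood has positive Gaussian probability. □

**Proof of Theorem 2.** The martingales

$$\sum_k\alpha_k(B_k-b_k),\qquad \sum_k\alpha_ks_k(A_k-a_k),\qquad \sum_k\alpha_ks_k^q(\Xi_k^2-E[\Xi_k^2])\quad(q=1,3)$$

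are bounded in $L^2$ and converge almost surely. Also $\sum_k(\alpha_k^2+\delta_k)\Xi_k^4<\infty$ and $\sup_kX_k<\infty$ almost surely. Fix a sample path with these properties, and suppose that it converges falsely to $x_0$. Constants may now depend on the path.

The iterates are eventually interior to $\tilde\Theta$, so the projection is eventually inactive. Proposition 1 applies for all large $k$. Define

$$\mathcal S_k=\sum_{j<k}\alpha_jr_js_j,\qquad \mathcal T_k=\sum_{j<k}\alpha_jM_j^{-1/2}.$$

The definition of $r_j$ gives $s_j\le r_js_j+M_j^{-1/2}$ and $s_j=o(r_j)$. By (4),

$$\sum_{j<k}\alpha_jB_j\le C(1+\mathcal S_k+\mathcal T_k),\qquad \sum_{j<k}\alpha_js_j\,v\cdot A_j\ge c\mathcal S_k-C(1+\mathcal T_k). \tag{23}$$

*Algorithm 3.* By (12), for large $k$,

$$\mu_{k+1}-\mu_k=\alpha_ks_kA_k+O(\alpha_k^2\Xi_k^2),\qquad \log\lambda_{k+1}-\log\lambda_k\le\alpha_kB_k/d.$$

Since $\mu_k$ is bounded, (23) gives first $\mathcal S_k\le C(1+\mathcal T_k)$ and then $\log\lambda_k\le C(1+\mathcal T_k)$. Condition (a) implies $\mathcal T_k=o(\log t_k)$. Hence eventually $s_k\ge t_k^{-1/2}$ and $r_k=1$, so $\mathcal S_k\ge ct_k^{1/2}$. This contradicts $\mathcal S_k=o(\log t_k)$.

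*Algorithms 1 and 2.* We have $|\vartheta_k|\le Cs_k^{-2}$. By (11) and Lemma 2, for large $k$,

$$|\vartheta_{k+1}|^2-|\vartheta_k|^2\le\frac{\alpha_k}{\epsilon}B_k+C\alpha_ks_k\Xi_k^2+C|\vartheta_k|\delta_k\Xi_k^2+C(\alpha_k^2+\delta_k)\Xi_k^4.$$

Put $R_k=1+\max_{j\le k}|\vartheta_j|$. Summing and using (23) gives

$$R_k^2\le C(R_k+\mathcal S_k+\mathcal T_k).$$

Taking the inner product of (14) with $(v,0)$, summing, and using (23) and $s_j^3=o(r_js_j)$ gives $\mathcal S_k\le C(R_k+\mathcal T_k)$. Together these imply

$$\lambda_k^2\le CR_k^2\le C(1+\mathcal T_k). \tag{24}$$

In case (a), $\mathcal T_k=o(t_k^{8/9})$, so (24) yields $s_kt_k^{2/9}\to\infty$. Hence $s_kM_k\to\infty$, and therefore $M_k^{-1/2}=o(r_k)$. Proposition 1 now gives $v\cdot a_k\ge cr_k$ for large $k$. In case (b), the same inequality follows directly from the normal case of Proposition 1.

Repeating the inner-product calculation with this stronger inequality gives $\mathcal S_k\le CR_k$. Since $\mathcal T_k\le t_k$, (24) shows that for large $k$,

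$$\mathcal S_k\le Ct_k^{1/2}\qquad\text{and}\qquad s_k^2\ge ct_k^{-1/2}.$$

But $r_k/s_k\to\infty$, so the second inequality implies $\mathcal S_k/t_k^{1/2}\to\infty$. This contradicts the first. □

**Remark 1.** Suppose the constraint $s\ge s_{\min}$ is added, making $\tilde\Theta$ compact. The constrained run coincides with ours until ours first has $s_k<s_{\min}$. Under the hypotheses of Theorem 1, it therefore satisfies (18), with probability bounded away from zero, for a number of iterations that diverges as $s_{\min}\to0$. Thus the time needed to escape the false limit cannot be bounded uniformly in the variance floor.

**Remark 2.** For $d=1$, the isotropic, diagonal and full Gaussian families coincide, so Theorem 1 supplies a counterexample for all three. Theorem 2 is proved only for the isotropic family. It excludes false limits and does not assert that a limit exists. The probability in Theorem 1 may be very small for a given starting point, although Lemma 3 shows that it is close to one for runs that satisfy (17) at a late iteration.

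## 5. Recommendation on Parameter Choice

The experiments of Zhou and Bhatnagar (2018) use $\alpha_k\asymp k^{-0.6}$, so that $t_k\asymp k^{0.4}$. In our setting, the critical order of $M_k$ is then $k^{4/45}$ for GASSO and GASSO-2T, and $k^{4/5}$ for the unregularized update. Constant and polylogarithmic schedules fall below both thresholds. By Theorem 2(b), normal-noise benchmarks satisfying Assumption 1 cannot produce false convergence of GASSO or GASSO-2T once $M_k\to\infty$. Test problems should therefore include outputs that combine counts with deterministic costs.

The proof also gives an adaptive rule. The argument for Theorem 2 is unchanged if $M_k$ is $\mathcal F_k$-measurable. For Algorithms 1 and 2, it uses condition (a) only to obtain $M_k\to\infty$ and $s_kM_k\to\infty$. Hence the choice

$$M_k=\lceil \log(k+2)/s_k\rceil$$

excludes false convergence for these two algorithms under Assumption 1.

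## 6. Conclusion

Under elite selection, ties in a random count allow a deterministic cost to contract the sampling distribution around a nonstationary point. For isotropic Gaussian sampling with independent replications, we showed that this effect is as strong, in order, as the Berry–Esseen theorem permits. Under the stated assumptions, the critical replication growth is $t_k^{2/9}$ for GASSO and GASSO-2T and $t_k^2$ for the unregularized update. We leave open the critical constants, the lower bound when $N_k/M_k$ is unbounded, and the upper bound for general covariance matrices.

## References

Akimoto Y, Auger A, Hansen N (2012) Convergence of the continuous time trajectories of isotropic evolution strategies on monotonic $C^2$-composite functions. *Parallel Problem Solving from Nature XII*, 42–51.

Astete-Morales S, Liu J, Teytaud O (2014) Log-log convergence for noisy optimization. *Artificial Evolution (EA 2013)* (Springer).

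Borkar VS (2008) *Stochastic Approximation: A Dynamical Systems Viewpoint* (Cambridge University Press, Cambridge, UK).

Cauwet M-L (2014) Noisy optimization: Convergence with a fixed number of resamplings. arXiv:1404.2553.

Esseen C-G (1945) Fourier analysis of distribution functions. *Acta Math.* 77:1–125.

Ghadimi E, Feyzmahdavian HR, Johansson M (2015) Global convergence of the heavy-ball method for convex optimization. *Proc. 2015 European Control Conf.*

Glasserman P (1991) *Gradient Estimation via Perturbation Analysis* (Kluwer, Boston).

Hu J, Fu MC, Marcus SI (2008) A model reference adaptive search method for stochastic global optimization. *Comm. Inform. Systems* 8(3):245–276.

Huang C, Zhang Z (2026) Non-convergence analysis of probabilistic direct search. arXiv:2606.01320.

Kimura R, Akimoto Y (2026) Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523.

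Morinaga D, Akimoto Y (2024) Theoretical analysis of explicit averaging and novel sign averaging in comparison-based search. arXiv:2401.14014.

Ollivier Y, Arnold L, Auger A, Hansen N (2017) Information-geometric optimization algorithms: A unifying picture via invariance principles. *J. Machine Learn. Res.* 18(18):1–65.

Pasupathy R, Glynn P, Ghosh S, Hashemi FS (2018) On sampling rates in simulation-based recursions. *SIAM J. Optim.* 28(1):45–73.

Zhou E, Bhatnagar S (2018) Gradient-based adaptive stochastic search for simulation optimization over continuous space. *INFORMS J. Comput.* 30(1):154–167.

Zhou E, Hu J (2014) Gradient-based adaptive stochastic search for non-differentiable optimization. *IEEE Trans. Automatic Control* 59(7):1818–1832.
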